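# MAXIMAL DEVIATION OF GENERALIZED BERNSTEIN POLYNOMIAL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

For a positive Lipschitz density $f$ on $[0,1]$, we obtain the limit law of the largest random error, weighted by $f^{-1/2}$, of the generalized Bernstein polynomial estimator of order $m$ and window $s$, assuming that $s/m\to0$ and $ns/(m\log^3n)\to\infty$. The window may be fixed or may tend to infinity. In the second case we also obtain the law of the point where this error occurs, and we find a transition when $s$ is of order $\sqrt m\log m$.

**Key Words:** Generalized Bernstein Polynomial; Density Estimation; Maximal Deviation; Boundary Layer; Pickands Constant; Confidence Band

## 1. INTRODUCTION

Prakasa Rao (2005) used the polynomials of Cao (1997) to construct a density estimator with two parameters, an order $m$ and a window $s$. The choice $s=1$ gives the estimator of Vitale (1975) and Babu et al. (2002). We ask how large the largest random error of this estimator is on the closed interval $[0,1]$, and where it occurs.

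For $s=1$, Stadtmüller (1983) proved a Gumbel law away from the end points, Lu (2015) improved the uniform rate on interior intervals, and Leblanc (2012) computed the bias and variance near the end points. Ouimet (2021) surveys this literature. For general $s$, Kakizawa (2011) studied the bias, variance and mean integrated squared error of a rescaled version. Prakasa Rao (2005) bounded the random error uniformly by $O((m\log n/n)^{1/2})$, a bound which does not involve $s$.

Under the assumptions in the abstract, we show that the exact order is $(m\log s/(ns))^{1/2}$ if $s\to\infty$ and $s=o(\sqrt m\log m)$. The weighted error is then largest at a distance of order $s^2/(m\log^2s)$ from an end point. Its limit law is of Gumbel type, but the centring is not that of Bickel and Rosenblatt (1973). It involves the Pickands constants of Brownian motion smoothed by Gaussian kernels of all widths. When $s$ is of order $\sqrt m\log m$, the location of the maximum spreads over the interval, and for windows of larger order the Bickel–Rosenblatt law is recovered. Theorem 4.6 covers these three cases together. Theorem 3.3 treats a fixed window, and Section 5 treats the unweighted error and confidence bands.

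## 2. PRELIMINARIES

Write $\|g\|=\sup_{[0,1]}|g|$, $\phi(x)=\sqrt{x(1-x)}$ and $b_k(m,x)=\binom mkx^k(1-x)^{m-k}$. For integers $m\ge2$ and $s\ge1$, put
$$N=m+s-1,\qquad h=s/N,\qquad L=(m-1)/s.$$
The generalized Bernstein polynomial of a function $g$ is
$$C_mg(x)=\frac1s\sum_{k=0}^m\sum_{j=0}^{s-1}g\Big(\frac{k+j}N\Big)b_k(m,x).$$
Let $F_n$ be the empirical distribution function of $n$ independent observations with distribution function $F$ and density $f$ on $[0,1]$. The estimator of $f$ is
$$\hat f_{n,m}(x)=(C_mF_n)'(x)=\frac ms\sum_{k=0}^{m-1}\Big[F_n\Big(\frac kN+h\Big)-F_n\Big(\frac kN\Big)\Big]b_k(m-1,x).\tag{2.1}$$
Define
$$T_{m,n}=\hat f_{n,m}-E\hat f_{n,m},\qquad \alpha_n=\frac{\sqrt{nsN}}m,\qquad D_n=\frac{\alpha_nT_{m,n}}{\sqrt f},\qquad M_n=\|D_n\|,$$
and let $x_n$ be the smallest point at which $|D_n|=M_n$. The parameters $m$ and $s$ depend on $n$, and we use the following condition.

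**(A)** The density $f$ is positive and Lipschitz on $[0,1]$, $s/m\to0$, and $ns/(m\log^3n)\to\infty$.

We put $\ell=\log\min(s,m/s)$. Under (A), $\alpha_n^2\sim nh$, and $\ell\le\log(1/h)\le\log n$ for large $n$.

The letters $G,G'$ denote independent standard normal variables, $\Psi(u)=P(G>u)$, and $\Lambda$ has the Gumbel distribution function $\exp(-e^{-z})$. Positive constants $C,c$ may change from line to line. Inequalities involving $n$ are asserted for large $n$.

We need four known results. The first was proved by Komlós, Major and Tusnády (1975).

**Theorem 2.1** — *On a suitable probability space there are Brownian bridges $W_n^0$ such that $\|\sqrt n(F_n-F)-W_n^0\circ F\|=O_P(n^{-1/2}\log n)$.*

The second combines the inequality of Borell (1975) with the fact that the median of a Gaussian supremum is at most its mean (Kwapień (1994)). Its last part is the Sudakov–Fernique comparison with Brownian motion (cf. Adler and Taylor (2007)).

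**Theorem 2.2** — *Let $X$ be a centred, separable, almost surely bounded Gaussian process with variances at most $w$. Then $E\sup X<\infty$ and*
$$P(\sup X>E\sup X+y)\le\Psi(y/\sqrt w),\qquad y\ge0.$$
*If the index set is an interval of length $\delta$ and $E(X(t)-X(t'))^2\le C_0|t-t'|$, then $E\sup X\le\sqrt{C_0\delta}$.*

The third is the Poisson approximation of Arratia, Goldstein and Gordon (1989).

**Theorem 2.3** — *Let $\sim$ be a symmetric and reflexive relation on the indices of finitely many events $E_j$. If each $E_j$ is independent of the family $\{E_i:i\not\sim j\}$, then*
$$\Big|P\Big(\bigcap_jE_j^c\Big)-e^{-\sum_jP(E_j)}\Big|\le\sum_{i\sim j}P(E_i)P(E_j)+\sum_{i\sim j,\ i\ne j}P(E_i\cap E_j).$$

The fourth is a case of the mean central limit theorem (Goldstein (2010)), together with the usual bound on binomial probabilities.

**Theorem 2.4** — *A binomial variable $K$ with variance $w$ can be coupled with $G$ so that $E|K-EK-\sqrt w\,G|\le1$. Moreover $\max_kP(K=k)\le C/\sqrt w$.*

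As in Bickel and Rosenblatt (1973), we first pass to a Gaussian process. We then adapt the block method of Pickands (1969) (cf. Piterbarg (1996)). The feature particular to (2.1) is that a rough process is smoothed by an amount which varies with $x$. Near the maximum, this smoothing affects both the variance and the clustering of high values at leading order.

## 3. APPROXIMATION BY A GAUSSIAN PROCESS

Let $W$ be a two-sided Brownian motion, and let $S(t)=W(t+1)-W(t)$ be the process of Slepian (1961). It is stationary with covariance $r(t)=(1-|t|)_+$. Define
$$Y(t)=\sum_{k=0}^{m-1}S(k/s)\,b_k(m-1,t/L),\qquad0\le t\le L.$$

**Lemma 3.1** — *Under (A), the process $W$ can be chosen, for each $n$, so that*
$$\sup_{0\le x\le1}|D_n(x)-Y(Lx)|=o_P((1+\ell)^{-1/2}).$$

**Proof:** The function $g=\sqrt f$ is Lipschitz and bounded away from zero. After enlarging the probability space, write
$$W_n^0(F(y))=\int_0^yg\,dW_1-F(y)\int_0^1g\,dW_1,$$
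where $W_1$ is a Brownian motion. Let $\omega$ be the modulus of continuity of $W_1$ on $[0,1]$ at step $h$, so that $\omega=O_P(\sqrt{h\log(1/h)})$. Integration by parts gives
$$\int_y^{y+h}g\,dW_1=g(y)[W_1(y+h)-W_1(y)]+\int_y^{y+h}g'(z)[W_1(y+h)-W_1(z)]\,dz.$$
This differs from $g(x)[W_1(y+h)-W_1(y)]$ by at most $C(|y-x|+h)\omega$. Since $N-(m-1)=s$, we also have
$$\sum_k|k/N-x|\,b_k(m-1,x)\le m^{-1/2}+h.\tag{3.1}$$
By (2.1), $\sqrt h\,g(x)D_n(x)$ is the binomial average of the increments of $\sqrt n(F_n-F)$ over the intervals $(k/N,k/N+h]$. Take $W(t)=h^{-1/2}W_1(ht)$. By Theorem 2.1 and (3.1), the supremum in the lemma is
$$O_P\Big(\frac{\log n}{\sqrt{nh}}+\sqrt h+(m^{-1/2}+h)\sqrt{\log(1/h)}\Big).$$
The result follows, since $\ell\le\log(1/h)\le\min(\log n,\log 2m)$. ∎

Let $sU_t$ be binomial with parameters $m-1$ and $t/L$, independent of $W$. Then $Y(t)=E[S(U_t)\mid W]$. The variable $U_t$ has mean $t$ and standard deviation
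$$\tau(t)=\sqrt{t(1-t/L)/s}.$$
If $U'_{t'}$ is a copy of $U_{t'}$ independent of $U_t$, then
$$\operatorname{Cov}(Y(t),Y(t'))=Er(U_t-U'_{t'}).\tag{3.2}$$
Put $v(t)=\operatorname{Var}Y(t)\le1$ and $V(\tau)=Er(\sqrt2\,\tau G)$. The function $V$ has a continuous negative derivative on $[0,\infty)$, with $V(0)=1$ and $V(\tau)\le C/\tau$. In particular $1/V(\tau)\ge1+c\tau$.

**Lemma 3.2** — *For $t,t'\in[0,L]$:*

*(i) $E(Y(t)-Y(t'))^2\le2|t-t'|$;*

*(ii) $0\le\operatorname{Cov}(Y(t),Y(t'))\le r(t-t')+\tau(t)+\tau(t')$;*

*(iii) $|v(t)-V(\tau(t))|\le2/s$ and $v(t)\le C/\tau(t)$;*

*(iv) $1/v(t)\ge1+c\tau(t)-2/s$.*

**Proof:** For $t\le t'$, couple the binomial variables so that $U_t\le U_{t'}$. By Jensen's inequality, the left side of (i) is at most $2E(U_{t'}-U_t)=2(t'-t)$.

The function $r$ has Lipschitz constant one. Hence (3.2) gives (ii) and, with Theorem 2.4, the first part of (iii). Since $\sum_{j\in\mathbb Z}r(j/s)=s$, we have $v(t)\le s\max_kb_k(m-1,t/L)\le C/\tau(t)$.

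The last bound gives (iv) when $\tau(t)$ exceeds a large constant $\tau_0$. For $\tau(t)\le\tau_0$, use $1/v\ge2-v\ge2-V(\tau)-2/s$. ∎

**Remarks:** For uniform $f$, we have $\operatorname{Var}D_n(x)=v(Lx)-h$. If $0<x<1$ and $s=o(\sqrt m)$, then (3.2) and the local limit theorem give $v(Lx)\sim s(4\pi mx(1-x))^{-1/2}$. Therefore
$$\operatorname{Var}T_{m,n}(x)\sim n^{-1}m^{1/2}(4\pi x(1-x))^{-1/2},$$
exactly as for $s=1$. The additional factor $1/s$ in Section 4 of Prakasa Rao (2005) comes from omitting the covariances between overlapping windows. Thus such a window does not reduce the leading variance at an interior point. We shall see that it does reduce the maximal deviation.

We first settle the case of a fixed window. Let
$$\Theta_s(t)=e^{-t}\sum_{k\ge0}S(k/s)\frac{t^k}{k!},\qquad\zeta_s=\sup_{t\ge0}|\Theta_s(t)|,$$
and let $\zeta_s'$ be an independent copy of $\zeta_s$. For $s=1$, the coefficients $S(k)$ are independent standard normal variables.

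**Theorem 3.3** — *Suppose that (A) holds with $s$ fixed. Then $0<\zeta_s<\infty$ almost surely,*
$$M_n\xrightarrow{\mathcal L}\max(\zeta_s,\zeta_s'),\qquad \alpha_n\|T_{m,n}\|\xrightarrow{\mathcal L}\max\big(\sqrt{f(0)}\,\zeta_s,\sqrt{f(1)}\,\zeta_s'\big),$$
*and $\min(x_n,1-x_n)=O_P(1/m)$.*

**Proof:** By Lemma 3.2, $v(t)\le C\min(t,L-t)^{-1/2}$. Given $\varepsilon>0$, apply Theorem 2.2 on intervals of length at most $\delta=\varepsilon^2/8$ to obtain
$$P\Big(\sup_{A\le t\le L-A}|Y(t)|>\varepsilon\Big)\le4\sum_{j\ge0}\exp\big(-c\varepsilon^2\sqrt{A+j\delta}\big).\tag{3.3}$$
The right side does not depend on $m$ and tends to zero as $A\to\infty$.

We have $b_k(m-1,t/L)\le(st)^k/k!$ and $b_k(m-1,t/L)\to e^{-st}(st)^k/k!$, locally uniformly in $t$. Hence, with $S$ held fixed, $Y(t)\to\Theta_s(st)$ uniformly on compact sets almost surely. The bound in (3.3) therefore holds also for $\sup_{t\ge A}|\Theta_s(st)|$. This shows that $0<|S(0)|\le\zeta_s<\infty$.

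The process $Y(L-\cdot)$ has the same law as $Y$. By the same domination, $Y$ on $[0,A]$ and on $[L-A,L]$ is approximated, uniformly in $m$, by its first and its last $k_0$ terms respectively, as $k_0\to\infty$. These two groups of terms are independent for large $m$, so the limits at the two ends are independent. Now let $A\to\infty$, and use (3.3), Lemma 3.1 and the continuity of $f$. ∎

## 4. LIMIT LAW FOR A GROWING WINDOW

Let $B$ be a two-sided Brownian motion and $p_\sigma$ the density of $\sigma G$. Define
$$\xi_0(y)=\sqrt2B(y)-|y|,\qquad\xi_\sigma=p_\sigma*\xi_0,\qquad H_R(\sigma)=E\sup_{0\le y\le R}e^{\xi_\sigma(y)},$$
and
$$H(\sigma)=\lim_{R\to\infty}\frac{H_R(\sigma)}R,\qquad\kappa=\int_0^\infty\sigma H(\sigma)\,d\sigma.$$
It is classical that $H(0)=1$. For fixed $\sigma$, the number $e^{\sigma/\sqrt\pi}H(\sigma)$ is a generalized Pickands constant. Existence and positivity of such constants are treated by Dębicki (2002) and Dębicki, Engelke and Hashorva (2017). We need uniformity in $\sigma$, and so we give a direct argument.

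**Lemma 4.1** — *For $0\le\sigma\le A$, we have $0\le H_R(\sigma)-RH(\sigma)\le C_A$, where $C_A$ depends only on $A$. The function $H$ is continuous and positive, and*
$$H(\sigma)\le(2\pi^{3/2}\sigma)^{-1/2}e^{-\sigma/\sqrt\pi}.\tag{4.1}$$
*Consequently $H(\sigma)\le Ce^{-c\sigma}$ and $0<\kappa\le\sqrt{\pi/8}$.*

**Proof:** By the Cameron–Martin formula, under the measure $e^{\xi_0(z)}dP$ the process $\xi_0(z+\cdot)-\xi_0(z)$ has the original law of $\xi_0$. Hence $E\sup_Ie^{\xi_\sigma}$ depends only on the length of the interval $I$. It follows that
$$H_R+H_{R'}-H_{R+R'}=E\min\Big(\sup_{[-R,0]}e^{\xi_\sigma},\ \sup_{[0,R']}e^{\xi_\sigma}\Big).\tag{4.2}$$
The suprema $e_+$ and $e_-$ of $\xi_0$ over the two half-lines are independent standard exponential variables. If $y$ and $z$ have opposite signs, then $p_\sigma(y-z)\le p_\sigma(z)$. Thus
$$\xi_\sigma(y)\le e_\pm+\sqrt2\int p_\sigma|B|\qquad\text{for }\pm y\ge0.$$
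Now $\exp\min(e_+,e_-)$ belongs to $L^{3/2}$, and $\exp(\sqrt2\int p_\sigma|B|)$ is bounded in $L^3$ for $\sigma\le A$. By Hölder's inequality, (4.2) lies in $[0,C_A]$. The limit $H$ therefore exists by subadditivity, and $k(H_R-C_A)\le H_{kR}\le kH_R$ gives the first assertion. Each $H_R$ is continuous by dominated convergence, so $H$ is continuous.

Direct calculation gives
$$Ee^{\xi_\sigma(y)}=Ee^{\xi_\sigma(0)}=\exp(-\tfrac12\sigma E|G-G'|)=e^{-\sigma/\sqrt\pi}.\tag{4.3}$$
If $H(\sigma)=0$, then $E\sup_{y\ge0}e^{\xi_\sigma(y)}\le C_A$. As $\xi_\sigma(y)\to-\infty$ almost surely when $y\to\infty$, dominated convergence would contradict (4.3).

Finally, for $\sigma>0$,
$$\sup_{[0,R]}e^{\xi_\sigma}\le e^{\xi_\sigma(0)}+\int_0^Re^{\xi_\sigma(y)}(\xi_\sigma'(y))_+\,dy.$$
Under the probability measure proportional to $e^{\xi_\sigma(y)}dP$, the variable $\xi_\sigma'(y)$ is normal with variance $2\int p_\sigma^2=1/(\sigma\sqrt\pi)$. Its mean is zero because (4.3) does not depend on $y$. Taking expectations gives (4.1), and integration gives the bound on $\kappa$. ∎

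Define
$$J(\rho)=\int_0^1H(\rho\phi(x))\,dx.$$
This function is positive and continuous, with $J(0)=1$. By dominated convergence,
$$\rho^2J(\rho)=2\int_0^{\rho^2/2}H\big(\sqrt{y(1-y/\rho^2)}\big)\,dy\to4\kappa\qquad(\rho\to\infty).\tag{4.4}$$

For the rest of this section, suppose that $s\to\infty$ and $s/m\to0$. Put
$$a=\sqrt{2\ell},\qquad\rho=\frac{2\ell\sqrt{m-1}}s,\qquad Q=LJ(\rho),\qquad\beta_n=\log\big(2Q\sqrt{\ell/\pi}\big),\tag{4.5}$$
and let $u(z)=\sqrt{2(\beta_n+z)}$. By (4.4),
$$Q\asymp L(1+\rho)^{-2}\asymp\min(m/s,\ s/a^4).$$
Hence $Q\to\infty$ and $\beta_n\sim\ell$. For fixed $z$, it follows that
$$u(z)\sim a,\qquad2a^2Q\,\Psi(u(z))\to e^{-z}.\tag{4.6}$$

High excursions of $S$ have length of order $a^{-2}$. On this scale, the amount of binomial smoothing is
$$\sigma(t)=a^2\tau(t)=\rho\phi(t/L).$$
Since $a^2\le2\log s$,
$$\sup_{|t-t'|\le1}|\sigma(t)-\sigma(t')|\le a^2/\sqrt s\to0.\tag{4.7}$$
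Also $Q=\int_0^LH(\sigma(t))\,dt$. For each $c>0$ we have $\int_0^1e^{-c\rho\phi/2}\le C(1+\rho)^{-2}$, and therefore
$$\int_{\{\sigma>A\}}e^{-c\sigma(t)}\,dt\le Ce^{-cA/2}Q,\qquad A\ge0.\tag{4.8}$$

In the next three lemmas, $u$ is any sequence with $u/a\to1$.

**Lemma 4.2** — *Let $X$ be as in Theorem 2.2, with $E\sup X\le C_0/a$ and variances at most $(1+y/a^2)^{-1}$, where $y\ge-C_0$. Then*
$$P(\sup X>u)\le Ce^{-y/4}\Psi(u),$$
*where $C$ depends only on $C_0$.*

**Proof:** By Theorem 2.2, the probability is at most $\Psi(w)$, where $w=(u-C_0/a)(1+y/a^2)^{1/2}$. We have $w\ge u/2$ and $w^2\ge u^2+y/2-C$. Now use $\Psi(w)\asymp w^{-1}e^{-w^2/2}$. ∎

**Lemma 4.3** — *Fix $A$ and $R$. Uniformly over intervals $I=[t_0,t_0+R/a^2]\subset[0,L]$ with $\sigma(t_0)\le A$,*
$$P\big(\sup_IY>u\big)=\big(H_R(\sigma(t_0))+o(1)\big)\Psi(u).$$

**Proof:** As $H_R$ is continuous, it suffices to consider sequences along which $\sigma(t_0)$ has a limit $\sigma$. For $0\le y\le R$, put $Z_y=a^2(U_{t_0+y/a^2}-t_0)$. By Theorem 2.4 and (4.7), $Z_y$ can be coupled with $G$ so that $E|Z_y-y-\sigma G|\to0$ uniformly in $y$. Define
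$$q(y)=Er(Z_y/a^2),\qquad\eta(y)=u\big[Y(t_0+y/a^2)-q(y)S(t_0)\big].$$
Since $q(y)$ is the covariance of $Y(t_0+y/a^2)$ and $S(t_0)$, the process $\eta$ is independent of $S(t_0)$.

The identity $a^2(1-r(z/a^2))=\min(|z|,a^2)$ and (3.2) show that, uniformly,
$$u^2(1-q(y))\to E|y+\sigma G|$$
and
$$\operatorname{Cov}(\eta(y),\eta(y'))\to E\big(|y+\sigma G|+|y'+\sigma G'|-|y-y'+\sigma(G-G')|\big).$$
The first limit is $-E\xi_\sigma(y)$ and the second is the covariance of $\xi_\sigma$. Lemma 3.2(i) gives $E(\eta(y)-\eta(y'))^2\le3|y-y'|$, so the Gaussian processes $\eta$ are tight in $C[0,R]$. Therefore
$$\Xi:=\sup_{0\le y\le R}\frac{\eta(y)-u^2(1-q(y))}{q(y)}\xrightarrow{\mathcal L}\sup_{[0,R]}\xi_\sigma.$$
The event $\{\sup_IY>u\}$ is exactly $\{S(t_0)>u-\Xi/u\}$, so its probability is $E\Psi(u-\Xi/u)$.

The ratio $\Psi(u-w/u)/\Psi(u)$ tends to $e^w$ locally uniformly, and it is at most $e^{2w_+}$ for $u\ge1$. Moreover $\Xi\le2\sup|\eta|$, and every exponential moment of $\sup|\eta|$ is bounded in $n$ by Theorem 2.2. The result follows by uniform integrability. ∎

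**Lemma 4.4** — *Let $I,I'\subset\{\sigma\le A\}$ be intervals of length $a^{-2}$ at distance $k/a^2$, where $k\ge0$. Then*
$$P\big(\sup_IY>u,\ \inf_{I'}Y<-u\big)\le Ce^{-a^2/4}\Psi(u)$$
*and*
$$P\big(\sup_I|Y|>u,\ \sup_{I'}|Y|>u\big)\le C_Ae^{-\min(k,a^2)/8}\Psi(u).$$

**Proof:** Consider $X_\pm(t,t')=(Y(t)\pm Y(t'))/2$ on $I\times I'$. By Theorem 2.2, $E\sup X_\pm\le\sqrt2/a$. By Lemma 3.2(ii), $\operatorname{Var}X_-\le1/2$ and
$$\operatorname{Var}X_+\le1-y/a^2\le(1+y/a^2)^{-1},\qquad y=\tfrac12\min(k,a^2)-A.$$
Apply Lemma 4.2 to $\pm X_-$ and $\pm X_+$. ∎

The next lemma allows us to discard the region where the smoothing is strong. It applies to $X=Y$ by Lemma 3.2.

**Lemma 4.5** — *Let $X$ be a centred continuous Gaussian process on $[0,L]$ such that, with constants independent of $n$,*
$$E(X(t)-X(t'))^2\le C|t-t'|,\qquad1/\operatorname{Var}X(t)\ge1+c\tau(t)-C/s.\tag{4.9}$$
*Then, for every fixed $z$,*
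$$\lim_{A\to\infty}\limsup_{n\to\infty}P\Big(\sup_{\{\sigma>A\}}|X|>u(z)\Big)=0.$$

**Proof:** Divide $[0,L]$ into equal intervals of length between $a^{-2}/2$ and $a^{-2}$. For such an interval $I$, Lemma 4.2 and (4.7) give
$$P\big(\sup_I|X|>u(z)\big)\le Ca^2\Psi(u(z))\int_Ie^{-c\sigma(t)}\,dt.$$
The intervals meeting $\{\sigma>A\}$ lie in $\{\sigma>A-1\}$. Sum over them and use (4.6) and (4.8). ∎

We can now prove the main result. Define the distribution function
$$\Pi_n(x)=\frac1{J(\rho)}\int_0^xH(\rho\phi(y))\,dy,\qquad0\le x\le1.$$

**Theorem 4.6** — *Suppose that (A) holds and $s\to\infty$. With $\rho$ and $\beta_n$ given by (4.5),*
$$\Big(\tfrac12M_n^2-\beta_n,\ \Pi_n(x_n)\Big)\xrightarrow{\mathcal L}(\Lambda,U),$$
*where $U$ is uniform on $[0,1]$ and independent of $\Lambda$.*

**Proof:** Fix $0<\theta<1$ and real $z_1,z_2$. Split $[0,L]$ at $L\Pi_n^{-1}(\theta)$ into closed intervals $\Delta_1$ and $\Delta_2$. The integrals of $H(\sigma(t))$ over them are $\theta Q$ and $(1-\theta)Q$. We claim that
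$$P\Big(\sup_{\Delta_1}|Y|\le u(z_1),\ \sup_{\Delta_2}|Y|\le u(z_2)\Big)\to\exp\big(-\theta e^{-z_1}-(1-\theta)e^{-z_2}\big).\tag{4.10}$$
Put $u=\min(u(z_1),u(z_2))-a^{-2}$. A change of $a^{-2}$ in any of these levels changes $\Psi$ by a factor $1+o(1)$. In particular $a^2Q\Psi(u)$ is bounded. Below, constants may depend on $z_1,z_2$, and $C_A$ does not depend on $R$.

*Step 1: blocks.* Fix $A>1$ and a positive integer $R$. Let $t_j=jR/a^2$ and $I_j=[t_j,t_{j+1}]$. Retain the blocks $I_j$ which lie in $\{\sigma\le A\}$ and in one of the intervals $\Delta_i$. For such a block put $u_j=u(z_i)$. Since $H$ is bounded away from zero on $[0,A]$, at most $C_Aa^2Q/R$ blocks are retained.

By (4.7), the rest of $[0,L]$ is covered by $\{\sigma>A-1\}$ and two further blocks. By Lemmas 4.2 and 4.5, the probability of an exceedance there tends to zero when $n\to\infty$ and then $A\to\infty$. By (4.8), the integral of $H(\sigma(t))$ over this remainder is at most $(Ce^{-cA}+o(1))Q$.

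*Step 2: truncation.* For a retained block, let $Y_j$ be the sum of the terms of $Y$ with $|k/s-t_j|\le1$, and put
$$\Gamma_j=\sup_{|z|>1}|S(t_j+z)|/z^2.$$
For $t\in I_j$,
$$|Y(t)-Y_j(t)|\le\Gamma_jE(U_t-t_j)^2\le\Gamma_j(A^2+R^2)a^{-4}.$$
The law of $\Gamma_j$ does not depend on $j$ or $n$, and it has a Gaussian tail bound by Theorem 2.2. Hence, for some $c'=c'(A,R)>0$,
$$P\big(\sup_{I_j}|Y-Y_j|>a^{-2}\big)\le e^{-c'a^4}=o(a^{-2}\Psi(u)).\tag{4.11}$$

Let $E_j=\{\sup_{I_j}|Y_j|>u_j\}$. Apply Lemma 4.3 and the first part of Lemma 4.4 at the levels $u_j\pm a^{-2}$. Together with (4.11), they show that, uniformly in $j$,
$$P(E_j)=\big(2H_R(\sigma(t_j))+o(1)\big)\Psi(u_j).$$
They also show that the symmetric difference of $E_j$ and $\{\sup_{I_j}|Y|>u_j\}$ has probability $o(\Psi(u))$. The sum of these errors over the retained blocks tends to zero. By Lemma 4.1, (4.6), (4.7) and Step 1,
$$\Big|\sum_jP(E_j)-\theta e^{-z_1}-(1-\theta)e^{-z_2}\Big|\le Ce^{-cA}+C_A/R+o(1).$$

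*Step 3: Poisson approximation.* The event $E_j$ depends only on the increments of $W$ in $[t_j-1,t_j+2]$. Thus Theorem 2.3 applies, with $i\sim j$ meaning $|t_i-t_j|\le3$. For fixed $A$ and $R$, its first error term is $O(a^2\Psi(u))=o(1)$.

To bound the second, cut each block into $R$ cells of length $a^{-2}$. At most $2(k+1)$ pairs of cells, one inside $I_j$ and one outside, are at distance $k/a^2$. Lemma 4.4 and (4.11) give
$$\sum_{i:\ i\sim j,\ i\ne j}P(E_i\cap E_j)\le C_A\Psi(u)\sum_{0\le k\le4a^2}(k+1)e^{-\min(k,a^2)/8}+o(\Psi(u))\le C_A\Psi(u).$$
Summing over $j$ bounds the second error term by $C_A/R$. Letting $n$, then $R$, and then $A$ tend to infinity proves (4.10).

*Step 4: conclusion.* Let $M_{n,i}$ be the maximum of $|D_n(x)|$ over $Lx\in\Delta_i$. By (4.10) and Lemma 3.1,
$$\big(\tfrac12M_{n,1}^2-\beta_n,\ \tfrac12M_{n,2}^2-\beta_n\big)\xrightarrow{\mathcal L}\big(\Lambda_1+\log\theta,\ \Lambda_2+\log(1-\theta)\big),$$
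where $\Lambda_1,\Lambda_2$ are independent copies of $\Lambda$. In the limit, ties have probability zero. The probability that the first coordinate is the larger and is at most $z$ equals $\theta\exp(-e^{-z})$. This is therefore the limit of $P(\frac12M_n^2-\beta_n\le z,\ \Pi_n(x_n)\le\theta)$. ∎

**Corollary 4.7** — *Suppose that (A) holds and $s\to\infty$.*

*(i) If $s=o(\sqrt m\log m)$, then*
$$\tfrac12M_n^2-\log s+\tfrac32\log\log s-\log\frac{2\kappa}{\sqrt\pi}\xrightarrow{\mathcal L}\Lambda.$$
*Moreover $4ms^{-2}(\log s)^2\min(x_n,1-x_n)$ converges in law to the distribution with density $H(\sqrt y)/(2\kappa)$, $y>0$.*

*(ii) If $s/(\sqrt m\log m)\to\mu\in(0,\infty]$, then*
$$\tfrac12M_n^2-\log\frac ms-\tfrac12\log\log\frac ms-\log\frac{2J(1/\mu)}{\sqrt\pi}\xrightarrow{\mathcal L}\Lambda.$$
*Moreover $x_n$ converges in law to the distribution with density $H(\phi(x)/\mu)/J(1/\mu)$ on $[0,1]$. This distribution is uniform when $\mu=\infty$.*

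**Proof:** In case (i), treating $s\le\sqrt m$ and $s>\sqrt m$ separately shows that $\ell\sim\log s$ and $\rho\to\infty$. By (4.4), $Q\sim\kappa s/\ell^2$ and
$$\Pi_n(y/\rho^2)=1-\Pi_n(1-y/\rho^2)\to\frac1{4\kappa}\int_0^yH(\sqrt w)\,dw.$$
In case (ii), $\ell=\log(m/s)$ and $\rho\to1/\mu$. Both statements now follow from Theorem 4.6. ∎

**Remarks:** For $\mu=\infty$, part (ii) is the law of Bickel and Rosenblatt (1973) for the uniform kernel of width $h$. One might expect that law to hold as soon as $s/\sqrt m\to\infty$. Indeed, by (3.2), the difference between the covariances of $Y$ and $S$ then tends to zero uniformly. Part (i) shows that this expectation is wrong. If $\sqrt m\ll s\ll\sqrt m\log m$, the correct centring differs from theirs by $\log J(\rho)+o(1)\to-\infty$, and $x_n$ still approaches the end points.

## 5. SUPREMUM NORM AND CONFIDENCE BANDS

When the weight $f^{-1/2}$ is removed, the boundary layer competes with the points where $f$ is large. Let $f^*=\max(f(0),f(1))$, and let $\nu\in\{1,2\}$ be the number of end points at which $f=f^*$. For $0<\lambda\le\infty$, define
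$$g_\lambda(x)=f(x)V(\phi(x)/\lambda),$$
and put
$$\lambda_f=\sup\{\lambda\in(0,\infty):\|g_\lambda\|=f^*\}.$$
The function $g_\lambda$ is nondecreasing in $\lambda$ and agrees with $f$ at the end points. Since $f\le f^*(1+C\phi^2)$ and $1/V(\tau)\ge1+c\tau$, there is a constant $c_f>0$ such that, for finite $\lambda$,
$$g_\lambda(x)>f^*\quad\text{implies}\quad\phi(x)>c_f/\lambda.\tag{5.1}$$
Hence $\lambda_f>0$. Also $\lambda_f<\infty$ if and only if $\|f\|>f^*$. Let $y_n$ be the smallest point at which $|T_{m,n}|$ attains its maximum.

**Theorem 5.1** — *Suppose that (A) holds, $s\to\infty$ and $s/\sqrt m\to\lambda\in[0,\infty]$.*

*(i) If $\lambda<\lambda_f$, and in particular if $s=o(\sqrt m)$, then*
$$\frac{\alpha_n^2\|T_{m,n}\|^2}{2f^*}-\log s+\tfrac32\log\log s-\log\frac{\nu\kappa}{\sqrt\pi}\xrightarrow{\mathcal L}\Lambda,$$
*and $\min(y_n,1-y_n)=O_P(s^2/(m\log^2s))$.*

*(ii) If $\lambda>0$, then $\alpha_n^2\|T_{m,n}\|^2/(2\ell)\to\|g_\lambda\|$ in probability. The distance from $y_n$ to the set of maximizers of $g_\lambda$ tends to zero in probability.*

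**Proof:** Put $X(t)=(f(t/L)/f^*)^{1/2}Y(t)$. By Lemma 3.1, $\alpha_nT_{m,n}(x)/\sqrt{f^*}$ differs from $X(Lx)$ by $o_P(1/a)$, uniformly in $x$. The first condition in (4.9) holds because $\sqrt f$ is Lipschitz.

(i) Choose $\lambda<\lambda'<\lambda_f$, and then $0<\vartheta<1$ such that $s/\sqrt{m-1}\le\vartheta\lambda'$ for large $n$. For $t=Lx$,
$$f^*/f(x)\ge V(\phi(x)/\lambda')\ge V(\vartheta\tau(t)).$$
On any range $\tau\le\tau_0$, Lemma 3.2(iii) shows that $v$ is bounded away from zero and that $V(\vartheta\tau)\ge v+c\tau-2/s$. This gives the second condition in (4.9) on that range. For $\tau>\tau_0$, with $\tau_0$ large, it follows from $v\le C/\tau$.

By Lemma 4.5, we may therefore restrict both $X$ and $Y$ to $\{\sigma\le A\}$ and let $A\to\infty$ afterwards. On this set,
$$\min(x,1-x)\le2A^2/\rho^2=O(\ell^{-2}),$$
so $f(x)$ equals its value at the nearer end point up to a factor $1+O(\ell^{-2})$.

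Near an end point where $f=f^*$, the level $u(z)$ for $X$ thus corresponds to a level $u(z+o(1))$ for $Y$. Near an end point where $f<f^*$, it corresponds to a level which eventually exceeds $u(z')$ for every fixed $z'$. Now (4.10) with $\theta=1/2$ gives
$$P(\sup|X|\le u(z))\to\exp(-\tfrac12\nu e^{-z}).$$
The expansion of $\beta_n$ in Corollary 4.7(i) gives the stated law. This law and Lemma 4.5 show that $\sigma(Ly_n)=O_P(1)$, which is the assertion about $y_n$.

(ii) Here $\tau$ is bounded, $\log L\sim\ell$, and $\operatorname{Var}X(Lx)\to g_\lambda(x)/f^*$ uniformly. Let $I\subset[0,1]$ be a fixed closed interval of positive length, and put $\gamma=\max_Ig_\lambda/f^*$. Both assertions follow if, for every such $I$,
$$a^{-1}\sup_{x\in I}|X(Lx)|\to\sqrt\gamma\quad\text{in probability}.$$
The upper bound follows by applying Theorem 2.2 on at most $L+1$ intervals of length at most one.

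For the lower bound, fix a small $\varepsilon>0$. By (3.2) and Chebyshev's inequality, the covariances of $X$ are at most $\varepsilon$ beyond a fixed distance. We can therefore choose at least $cL$ points $t_i$ with $t_i/L\in I$, at which the variances are at least $\gamma-\varepsilon$ and the mutual covariances are at most $\varepsilon$. The Sudakov–Fernique comparison with independent variables gives
$$E\max_iX(t_i)\ge(1+o(1))\,a\sqrt{\gamma-2\varepsilon}.$$
By Gaussian concentration, this maximum differs from its mean by $O_P(1)$. Let $\varepsilon\to0$. ∎

**Remarks:** If $\|f\|>f^*$, the limiting location of the largest error jumps as $\lambda$ passes $\lambda_f$. It is an end point for $\lambda<\lambda_f$, whereas (5.1) keeps the maximizers of $g_\lambda$ away from the end points as $\lambda\downarrow\lambda_f$.

When the bias is negligible, Theorem 4.6 yields a confidence band on the whole closed interval.

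**Theorem 5.2** — *Suppose that (A) holds, $s\to\infty$ and $nh\ell(h^2+m^{-1})\to0$. Then, for every real $z$,*
$$P\Big(|\hat f_{n,m}(x)-f(x)|\le\alpha_n^{-1}\sqrt{2(\beta_n+z)\hat f_{n,m}(x)}\ \text{ for all }x\in[0,1]\Big)\to\exp(-e^{-z}).$$
*If also $s=o(\sqrt m\log m)$ and $2\beta_n$ is replaced by $2\log s-3\log\log s-\log2$, then the limit is at least $\exp(-e^{-z})$.*

**Proof:** By (2.1), $E\hat f_{n,m}(x)$ is $m/N$ times the binomial average of the means of $f$ over the intervals $[k/N,k/N+h]$. Hence (3.1) gives
$$\|E\hat f_{n,m}-f\|\le C(h+m^{-1/2})=o(1/(a\alpha_n)).$$
Theorem 4.6 now shows that $\|\hat f_{n,m}-f\|=O_P(a/\alpha_n)=o_P(1/\ell)$. Consequently
$$\alpha_n\big\|(\hat f_{n,m}-f)/\hat f_{n,m}^{1/2}\big\|=M_n+o_P(1/a),$$
and the first assertion follows. The second follows from Corollary 4.7(i), since $2\kappa/\sqrt\pi\le2^{-1/2}$ by Lemma 4.1. ∎

**Remarks:** The conditions of Theorem 5.2 hold, for example, with $m\sim n^{2/3}\log n$ and $s\sim\sqrt m$. The band then has width of order $n^{-1/3}(\log n)^{3/4}$. The factor $\log^3n$ in (A) comes from Theorem 2.1, and we do not claim that it is necessary. For the unweighted norm with $\lambda\ge\lambda_f$, we have obtained only the first-order behaviour. We do not know a closed form for $\kappa$.
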